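# On the least dynamic extension that brings a linear hyperbolic MIMO system into classic controller form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known controller forms of hyperbolic PDE-ODE systems with several inputs contain shifts of the input. We ask how much must be added to such a system to obtain a classic controller form, free of input shifts and derivatives, without losing any trajectory. The systems have constant coefficients, no in-domain coupling, a controllable boundary ODE and a reflection matrix of full row rank. Their transport times are arbitrary. The attainable transport lengths are exactly those that dominate a list computed from the transfer matrix of the boundary system. A finite-dimensional extension suffices if and only if this list sums to the total transport time. Its least order is then the sum of the negative parts of certain Kronecker indices. For generic systems with equally many waves in both directions and distinct speeds in each, this order is the ODE dimension times the number of interior peaks in a sequence of round-trip times. For strings joined by a point mass, the least added transport time is the difference between the longest and the shortest string.

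## I. Introduction

Every controllable finite-dimensional linear system is feedback equivalent to a family of integrator chains [2]. For hyperbolic systems with one input, the corresponding form is a transport equation followed by one chain [3], [4]. Ecklebe and Woittennek [1] introduced the hyperbolic controller form (HCF) for several inputs and computed it by quasipolynomial division. Their procedure preserves the total transport time, but yields a *quasi* controller form, in which the input is predicted and delayed. They note that this leads to a dynamic extension and leave the removal of the delays open. Input predictions also occur in the HCF of the Timoshenko beam [5], where the same question is raised.

Two other lines of work are close. For systems without an ODE, Hu and Olive [6], [7] use a canonical form of the reflection matrix to pair incoming with outgoing waves, and Coron and Nguyen [8] identify the optimal control time associated with the generic pairing. Gehring, Deutscher and Irscheid [9] use dynamic extensions that equalise the transport speeds for backstepping design. To our knowledge, no lower bound on the size of an extension leading to a controller form is available.

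This paper therefore asks for the *least* extension that gives a system of the class in [1] a *classic* HCF with the same number of inputs. The finite-dimensional model for the question is Heymann's feedback simulation problem [10]. We find two obstructions. The first arises when the boundary ODE couples waves that the reflection matrix does not couple, and its removal costs transport time. The second consists of negative Kronecker indices, and its removal costs integrators. It occurs on open sets of systems with three or more inputs. Our lower bounds hold for all bounded state maps, while the optimal extensions need only finitely many point shifts and distributed shifts.

Section II fixes the setting, and Section III describes all extensions by their symbols. Section IV determines the least transport time (Theorem 5), the least order (Theorem 9) and its generic value (Theorem 10). Section V treats the benchmark of [1].

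## II. Preliminaries

### A. Notation

Convolution operators are identified with their symbols. Thus $s$ stands for $\mathrm d/\mathrm dt$ and $e^{\tau s}$ for the shift $y\mapsto y(\cdot+\tau)$. A symbol is *real* if it is real on the real axis. We write $\lesssim$ for an inequality up to a constant.

For $\nu\in\mathbb Z$, let $\mathcal P^\nu[\alpha,\beta]$ be the space of entire functions with

$$
|f(s)|\lesssim(1+|s|)^\nu\begin{cases}e^{\beta\operatorname{Re}s},&\operatorname{Re}s\ge0,\\ e^{\alpha\operatorname{Re}s},&\operatorname{Re}s\le0.\end{cases}
$$

It suffices to check these bounds outside a disc. We use four standard facts.

- **(P1)** For $\alpha\le\beta$, the kernel of $f$ is a distribution supported in $[\alpha,\beta]$ [11, Thm. 7.3.1]. Hence $(fy)(t)$ depends only on $y$ on $[t+\alpha,t+\beta]$, and $f$ maps $H^r_{\rm loc}$ into $H^{r-\nu}_{\rm loc}$.
- **(P2)** By Liouville's theorem, $\mathcal P^\nu[\alpha,\beta]=\{0\}$ for $\beta<\alpha$, and $\mathcal P^\nu[0,0]$ consists of the polynomials of degree at most $\nu$.
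- **(P3)** For $\delta>0$, the space $\mathcal P^\nu[0,\delta]$ interpolates arbitrary values at finitely many points. To see this, multiply a polynomial by a high power of $\Phi_\varepsilon=(e^{\varepsilon s}-1)/s\in\mathcal P^{-1}[0,\varepsilon]$ with $\varepsilon$ small.
- **(P4)** If $q$ is a polynomial of degree $d$ and $qy\in H^r_{\rm loc}$, then $y\in H^{r+d}_{\rm loc}$.

Pairs are ordered lexicographically: $(T,\nu)\preceq(T',\nu')$ means $T<T'$, or $T=T'$ and $\nu\le\nu'$. This holds exactly when $\mathcal P^{\nu'-\nu}[0,T'-T]\ne\{0\}$.

### B. System class

As in [1], we consider

$$
\begin{aligned}
\dot\xi(t)&=F\xi(t)+Bx^-(0,t), &\partial_tx^\mp&=\pm\Lambda^\mp\partial_zx^\mp,\quad z\in(0,1),\\
x^+(0,t)&=Q_0x^-(0,t)+C\xi(t),\quad &x^-(1,t)&=Q_1x^+(1,t)+u(t),
\end{aligned}\tag{1}
$$

with $\xi(t)\in\mathbb R^n$, $x^-(z,t)\in\mathbb R^m$ and $x^+(z,t)\in\mathbb R^{n^+}$. The matrices $\Lambda^\pm=\operatorname{diag}(1/\tau_i^\pm)$ are constant and positive, $(F,B)$ is controllable, and $\operatorname{rank}Q_0=n^+$. Put $\tau_\Sigma^\pm=\sum_i\tau_i^\pm$ and $\tau_\Sigma=\tau_\Sigma^-+\tau_\Sigma^+$.

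With $v=x^-(0,\cdot)$ and $w=x^+(0,\cdot)$, the method of characteristics identifies the state with

$$
x(t)=\big(\xi(t),\ v_i(t+\cdot),\ w_j(t+\cdot)\big)\in X=\mathbb R^n\times\prod_iL^2(0,\tau_i^-)\times\prod_jL^2(-\tau_j^+,0).
$$

If $n^+<m$, we complete $Q_0$ to an invertible matrix, pad $C$ and $Q_1$ with zeros, and set $\tau_j^+=0$ for the new components of $w$. These carry no state. Hence $Q_0$ is invertible from now on, and

$$
W(s)=Q_0+C(sI-F)^{-1}B
$$

is proper with a proper inverse.

A *trajectory* is a map $t\mapsto x(t)$, $t\ge0$, generated by some initial state and some $u\in L^2_{\rm loc}$. The input makes $v$ free, and the ODE can be solved backwards from $w$. So the trajectories are exactly those generated by solutions $(\xi,v,w)$ on $\mathbb R$ with $v\in L^2_{\rm loc}$.

By controllability, all solutions are parametrised by a flat output $y$:

$$
\xi=Ny,\qquad v=D^-y,\qquad w=D^+y,\qquad y=R_1\xi+R_2v. \tag{2}
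$$

All matrices here are polynomial, $D^+=WD^-$ and $\deg\det D^\pm=n$. The input is $u=Gy$ with

$$
G=\operatorname{diag}(e^{\tau_i^-s})D^--Q_1\operatorname{diag}(e^{-\tau_j^+s})D^+ .
$$

### C. The classic controller form

A classic HCF [1] of *type* $(T_k,\kappa_k)_{k=1}^m$ has $m$ blocks. Block $k$ is a transport equation of length $T_k>0$ followed by $\kappa_k\ge0$ integrators, with output $\hat y_k$. The inflows $\hat y_k^{(\kappa_k)}(t+T_k)$ equal state functionals plus an invertible constant matrix times the current input. The state is equivalent to

$$
\eta(t)=\big(\hat y_k(t+\cdot)\big)_k\in\hat X=\prod_kH^{\kappa_k}(0,T_k).
$$

Whatever the coefficients are, the trajectories of the form are those generated by arbitrary $\hat y_k\in H^{\kappa_k}_{\rm loc}$.

### D. Benchmark system

Let $m\ge2$ strings of unit wave speed and lengths $l_1\le\dots\le l_m$ be joined at a mass $M$ with position $p$. A force acts at each outer end. The case $m=2$, studied in [12], is the benchmark of [1]. The incoming and outgoing waves at the mass satisfy

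$$
M\ddot p+m\dot p=\sum_iv_i,\qquad w_i=2\dot p-v_i. \tag{3}
$$

This is (1) with $\xi=(p,\dot p)$, $\tau_i^\pm=l_i$ and $W=-I+\frac{2}{Ms+m}\mathbf 1\mathbf 1^\top$.

## III. Dynamic extensions

### A. Definition

An *extension* of (1) of type $(T_k,\kappa_k)_k$ is a bounded linear map $\Pi:\hat X\to X$ that maps the set of trajectories of the classic HCF **onto** the set of trajectories of (1).

Such a map is surjective, so $\hat X\cong X\times\ker\Pi$, and $\ker\Pi$ is the state space of the compensator. We call $\dim\ker\Pi$ the *order* and $\sum_kT_k-\tau_\Sigma$ the *added transport time*.

The definition covers every dynamic state feedback that retains all plant trajectories and whose closed loop is boundedly isomorphic to a classic HCF. Order zero means that (1) itself has a classic HCF, in the sense of the equivalence used in [7].

### B. Loops

A *loop* of type $(T,\nu)\in\mathbb R\times\mathbb Z$ is an entire vector $Z(s)\in\mathbb C^m$ with

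$$
(D^-Z)_i\in\mathcal P^\nu[0,T-\tau_i^-],\qquad(D^+Z)_j\in\mathcal P^\nu[\tau_j^+,T]\qquad\text{for all }i,j. \tag{4}
$$

If $y=Z\hat y$, a pulse in $\hat y$ produces a motion from rest to rest of duration at most $T$. Multiplication by an element of $\mathcal P^r[0,\delta]$ turns a loop of type $(T,\nu)$ into one of type $(T+\delta,\nu+r)$.

**Lemma 1.** *Let the columns of $U$ be real loops of types $(T_k,\kappa_k)$. Then $y=U\hat y$ defines a bounded map $\Pi_U:\hat X\to X$ that takes trajectories to trajectories. Every extension is of this form, with $\det U\not\equiv0$.*

*Proof.* By (4) and (P1), the $v$- and $w$-parts of $x(t)$ depend boundedly on $\eta(t)$. Column $k$ of $NU=(sI-F)^{-1}BD^-U$ lies in $\mathcal P^{\kappa_k-1}[0,T_k-\min_i\tau_i^-]$. So $\eta(t)$ determines $\xi$ in $H^1$ on an interval starting at $t$, and thereby $\xi(t)$.

Conversely, let $\Pi$ be an extension. Complexify and apply it to the trajectory $e^{st}\eta_s$ generated by $\hat y=e^{st}e_k$. The image $e^{st}\Pi\eta_s$ is a trajectory, so its signals $\xi,v,w$ are constant vectors times $e^{st}$. By (2), they come from $y=U_k(s)e^{st}$. The vector $U_k$ is entire and real, because $s\mapsto\Pi\eta_s$ is.

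For $\alpha<\beta$, the norm of $e^{s\theta}$ in $L^2(\alpha,\beta)$ is comparable to

$$
(1+|\operatorname{Re}s|)^{-1/2}\max\{e^{\alpha\operatorname{Re}s},e^{\beta\operatorname{Re}s}\}. \tag{5}
$$

Hence $\|\Pi\eta_s\|\lesssim\|\eta_s\|$ gives (4). For the padded components, (4) follows from the bounds on $D^-U_k$. Exponentials span a dense subspace of $\hat X$, so $\Pi=\Pi_U$.

If $\det U\equiv0$, a nonzero row of operators with compactly supported kernels annihilates $D^-U$. It then annihilates every $v$ for large $t$, which is impossible. ∎

The plant input is recovered as $u=GU\hat y$. Column $k$ of $GU$ lies in $\mathcal P^{\kappa_k}[0,T_k]$, so this requires neither predictions nor derivatives of the new input.

**Lemma 2.** *Loops $Z_1,\dots,Z_m$ of types $(T_k,\nu_k)$ satisfy*

$$
e^{-\tau_\Sigma^+s}\det[Z_1,\dots,Z_m]\in\mathcal P^{\sum\nu_k-n}\Big[0,\ \sum T_k-\tau_\Sigma\Big].
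$$

*Proof.* Using (4), expand $\det(D^-[Z_1,\dots,Z_m])$ for $\operatorname{Re}s\ge0$ and $\det(D^+[Z_1,\dots,Z_m])$ for $\operatorname{Re}s\le0$. Then divide by $\det D^-$ and $\det D^+$, respectively. ∎

**Lemma 3.** *If $(T,\nu)\preceq(T',\nu')$, some real $g\in\mathcal P^{\nu'-\nu}[0,T'-T]$ maps $H^{\nu'}_{\rm loc}$ onto $H^\nu_{\rm loc}$.*

*Proof.* For $\nu'\ge\nu$, take $g=s^{\nu'-\nu}$. Otherwise take $g=\Phi_\varepsilon^{\nu-\nu'}$ with $\varepsilon=(T'-T)/(\nu-\nu')$.

It remains to show that $\Phi_\varepsilon$ maps $H^r_{\rm loc}$ onto $H^{r+1}_{\rm loc}$. Split $f\in H^{r+1}_{\rm loc}$ into $f_++f_-$, with supports bounded below and above, respectively. The locally finite sum

$$
h=\sum_{j\ge1}f_+(\cdot-j\varepsilon)-\sum_{j\ge0}f_-(\cdot+j\varepsilon)
$$

satisfies $\Phi_\varepsilon\dot h=h(\cdot+\varepsilon)-h=f$. ∎

## IV. Computation of the least extension

### A. Minimal lengths

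For $a,b\ge0$, define

$$
\begin{aligned}
\mathcal F_{a,b}&=\{f\in\mathbb R(s)^m:\ f_i=0\text{ if }\tau_i^->a,\ \ (Wf)_j=0\text{ if }\tau_j^+>b\},\\
S_{a,b}&=\{f(\infty):\ f\in\mathcal F_{a,b}\text{ proper}\}\subset\mathbb R^m .
\end{aligned}
$$

Scaling the columns of a minimal polynomial basis [13] gives a proper basis matrix $E(s)$ of $\mathcal F_{a,b}$ whose value $E_\infty$ at infinity is a basis matrix of $S_{a,b}$. Only finitely many different spaces occur. Put

$$
S_T=\sum_{a+b\le T}S_{a,b},\qquad \ell_k=\min\{T:\dim S_T\ge k\},\qquad \Delta=\sum_{k=1}^m\ell_k-\tau_\Sigma. \tag{6}
$$

Each $\ell_k$ has the form $\tau_i^-+\tau_j^+$. Going through these sums in increasing order, we choose a basis of $\mathbb R^m$ with

$$
c_k\in S_{a_k,b_k},\qquad a_k+b_k=\ell_k. \tag{7}
$$

The next lemma shows that, at high frequencies, every loop of length $T$ points into $S_T$.

**Lemma 4.** *If $Z$ is a loop of type $(T,\nu)$ and $c^\top S_T=0$, then $c^\top(D^-Z)(\mathrm i\omega)=O(|\omega|^{\nu-1})$ as $|\omega|\to\infty$.*

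*Proof.* Fix $b\in[0,T]$ and put $a=T-b$. With $E$ as above, the row

$$
\gamma=c^\top\big(I-E(E_\infty^\top E)^{-1}E_\infty^\top\big)
$$

is proper, annihilates $\mathcal F_{a,b}$ and satisfies $\gamma(\infty)=c^\top$. It is therefore a rational combination of the rows that define $\mathcal F_{a,b}$. Clearing denominators gives

$$
\big(s^dc^\top+\rho(s)\big)D^-Z=\sum_{\tau_i^->a}\alpha_i(s)(D^-Z)_i+\sum_{\tau_j^+>b}\beta_j(s)(D^+Z)_j
$$

with polynomials $\rho,\alpha_i,\beta_j$ and $\deg\rho<d$. The same $d$ can be used for all $b$.

By (4), the kernel of the right-hand side vanishes near $b$. Near $b$, the kernel of $s^dc^\top D^-Z$ thus agrees with that of $-\rho D^-Z$, whose symbol is $O((1+|\omega|)^{\nu+d-1})$ on the imaginary axis. Multiplying a kernel by a test function preserves such a bound. A partition of unity on $[0,T]$ gives the bound for $s^dc^\top D^-Z$ itself. ∎

### B. The least transport time

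**Theorem 5.** *Let $T_1\le\dots\le T_m$. System (1) has an extension with these lengths, for some $\kappa_1,\dots,\kappa_m$, if and only if $T_k\ge\ell_k$ for all $k$. If all inequalities are strict, the $\kappa_k\geq 0$ may be prescribed arbitrarily. The least added transport time is $\Delta$, and $\Delta\ge0$.*

*Proof. Necessity.* Let $\Pi_U$ be an extension with $T_k<\ell_k$ for some $k$. Then $\dim S_{T_k}<k$, so a constant matrix $R$ with $m-k+1$ independent rows annihilates $S_{T_k}$. Write $RD^-U=[V',V'']$, where $V'$ consists of the first $k$ columns.

For $h>0$, these blocks define bounded operators

$$
K',K'':\ \prod_jH^{\kappa_j}(0,h+T_j)\to L^2(0,h)^{m-k+1}.
$$

Their sum is onto, because $v$ is free and every trajectory is attained. By Lemma 4, $K'$ maps boundedly into $H^1$ and is therefore compact. A compact perturbation of a surjection has a range of finite codimension, so this holds for $K''$.

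However, $V''$ has more rows than columns, and compactly supported kernels form an integral domain. Hence $\psi V''=0$ for a nonzero row $\psi$ of such operators. Shift $\psi$ and choose $h$ so that its kernel is supported in $[1,h-1]$. For test kernels $\varphi$ supported in $(-1,1)$, the functionals $f\mapsto(\varphi\psi f)(0)$ are bounded on $L^2(0,h)^{m-k+1}$ and annihilate the range of $K''$. They form an infinite-dimensional space, which is a contradiction.

*Sufficiency.* For the basis (7), take proper $f_k\in\mathcal F_{a_k,b_k}$ with $f_k(\infty)=c_k$. Choose a monic polynomial $q_k$, of degree $\mu_k$, such that $p_k=q_k(D^-)^{-1}f_k$ is polynomial. Put

$$
P=[p_1,\dots,p_m],\qquad U^0=P\operatorname{diag}(e^{b_ks}). \tag{8}
$$

Column $k$ of $U^0$ is a loop of type $(\ell_k,\mu_k)$. Column $k$ of $D^-P$ has degree $\mu_k$ and leading coefficient $c_k$, so $\deg\det(D^-P)=\sum\mu_k$. In particular $\det U^0\not\equiv0$, and Lemma 2 gives $\Delta\ge0$.

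Let $y$ be the flat output of any trajectory. By the Smith form of $P$, the equation $P\tilde y=y$ has a distributional solution. Then

$$
\det(D^-P)\,\tilde y=\operatorname{adj}(D^-P)\,v,
$$

and row $k$ of the adjugate has degree at most $\sum_j\mu_j-\mu_k$. By (P4), $\tilde y_k\in H^{\mu_k}_{\rm loc}$. The trajectory is thus attained by $\hat y_k=\tilde y_k(\cdot-b_k)$, and $\Pi_{U^0}$ is an extension of type $(\ell_k,\mu_k)_k$.

Multiplying its columns by the operators of Lemma 3 gives every type with $(\ell_k,\mu_k)\preceq(T_k,\kappa_k)$. ∎

**Corollary 6.** *We have $\Delta=0$ if and only if, for all $a,b\ge0$, the submatrices of $W(s)$ and $Q_0$ with rows $\{j:\tau_j^+>b\}$ and columns $\{i:\tau_i^-\le a\}$ have equal rank, over $\mathbb R(s)$ and $\mathbb R$ respectively.*

*Proof.* Let

$$
A_a^-=\{c:c_i=0\text{ if }\tau_i^->a\},\qquad A_b^+=\{c:(Q_0c)_j=0\text{ if }\tau_j^+>b\}.
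$$

Then $S_{a,b}\subset A_a^-\cap A_b^+$, with equality exactly when the two ranks agree.

For the basis (7), at most $\dim A_a^-=\#\{i:\tau_i^-\le a\}$ of the numbers $a_k$ are $\le a$. Hence $\sum a_k\ge\tau_\Sigma^-$, with equality only if each $A_a^-$ is spanned by the $c_k$ with $a_k\le a$. The same holds for the $b_k$. If $\Delta=0$, then $A_a^-\cap A_b^+$ is therefore spanned by the $c_k$ with $a_k\le a$ and $b_k\le b$. These lie in $S_{a,b}$.

Conversely, two flags have a common adapted basis, and its labels $a_k+b_k$ sum to $\tau_\Sigma$. If the ranks agree, its vectors lie in the spaces $S_{a_k,b_k}$. This gives $\sum\ell_k\le\tau_\Sigma$. ∎

### C. Extensions of finite order

**Lemma 7.** *An extension of finite order satisfies $\sum T_k=\tau_\Sigma$, and its order is at least $\sum\kappa_k-n$.*

*Proof.* Write $\Pi=\Pi_U$ and $d=e^{-\tau_\Sigma^+s}\det U$. For real $s$ and $c\in\mathbb R^m$, let $\eta_{s,c}$ be the state generated by $\hat y=e^{st}c$.

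As $s\to\pm\infty$, these states concentrate at the ends of the intervals. After normalisation they tend weakly to zero, uniformly in $c\neq 0$. Since $\Pi$ is onto and has a finite-dimensional kernel, $\|\eta_{s,c}\|\lesssim\|\Pi\eta_{s,c}\|$ for large $|s|$. By (5) and the properness of $W^{\pm1}$ and $(sI-F)^{-1}$, this gives

$$
\begin{aligned}
|\operatorname{diag}(s^{\kappa_k}e^{T_ks})c|&\lesssim|\operatorname{diag}(e^{\tau_i^-s})D^-Uc| &&(s\to+\infty),\\
|s|^{-1/2}|c|&\lesssim|\operatorname{diag}(e^{-\tau_j^+s})D^+Uc| &&(s\to-\infty).
\end{aligned}
$$

Taking determinants, we obtain

$$
|d(s)|\gtrsim s^{\sum\kappa_k-n}e^{(\sum T_k-\tau_\Sigma)s}\quad(s\to+\infty),\qquad |d(s)|\gtrsim|s|^{-n-m/2}\quad(s\to-\infty). \tag{9}
$$

By the local Smith form of $U$, a zero $s_0$ of $d$ of multiplicity $r$ gives $r$ independent solutions of $U\hat y=0$, each a polynomial times $e^{s_0t}$. Their states lie in the complexified kernel of $\Pi$. So $d$ has at most $\dim\ker\Pi$ zeros, counted with multiplicity.

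Hadamard's theorem now gives $d=e^{\alpha s}q(s)$ with $\alpha$ real and $\deg q\le\dim\ker\Pi$. By (9) and Theorem 5, $0\ge\alpha\ge\sum T_k-\tau_\Sigma\ge0$. The first estimate in (9) then yields $\deg q\ge\sum\kappa_k-n$. ∎

### D. An order reduction algorithm

Let $\Delta=0$. The extension (8) may contain more integrators than necessary, and we remove them one at a time. Cancelling a zero by interpolation is the device of [14], [15], which is also used in [1].

> **Algorithm 1.** Start with $U=U^0$ and $\nu_k=\mu_k$. While $\det U$ has a zero $s_0\in\mathbb C$:
>
> 1. Choose $c\ne0$ with $U(s_0)c=0$.
> 2. Among the indices with $c_k\ne0$, choose $k$ with $(\ell_k,\nu_k)$ maximal for $\preceq$. Scale $c$ so that $c_k=1$.
> 3. Put $g_k=1$, and $g_j=0$ if $c_j=0$. For the other $j$, choose $g_j\in\mathcal P^{\nu_k-\nu_j}[0,\ell_k-\ell_j]$ with $g_j(s_0)=c_j$.
> 4. Replace $U_k$ by $Ug/(s-s_0)$ and $\nu_k$ by $\nu_k-1$.

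**Lemma 8.** *If $\Delta=0$, Algorithm 1 terminates with integers $\nu_k$ that sum to $n$. There is a matrix $U$ of real loops of types $(\ell_k,\nu_k)$ with $\det U=e^{\tau_\Sigma^+s}$. The loops of type $(T,\nu)$ are exactly the vectors*

$$
Z=Ug,\qquad g_k\in\mathcal P^{\nu-\nu_k}[0,T-\ell_k]. \tag{10}
$$

*Proof.* By Lemma 2, $d=e^{-\tau_\Sigma^+s}\det U^0$ is a polynomial. It therefore equals $\det P$ and has degree $\sum\mu_k-n$.

Step 3 is possible by (P3) if $\ell_j<\ell_k$, and with a constant otherwise. Step 4 produces a loop of type $(\ell_k,\nu_k-1)$ and divides $d$ by $s-s_0$. The relation $\deg d=\sum\nu_k-n$ is thus preserved, and the algorithm stops with $\sum\nu_k=n$.

Split each column into $Z'+\mathrm iZ''$, where $Z'$ and $Z''$ are real loops of the same type. By multilinearity, some choice of one part per column has a nonzero determinant. By Lemma 2, this determinant is a constant times $e^{\tau_\Sigma^+s}$, and we normalise the constant to one. Finally, (10) follows from Cramer's rule and Lemma 2. ∎

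We call the $\nu_k$ the *Kronecker indices* of (1). They may be negative. By (10), two matrices as in Lemma 8 have lists $(\ell_k,\nu_k)$ that dominate each other after sorting, so the list is unique. With the choices in (P3) and Lemma 3, all constructed symbols are finite sums of rational functions times exponentials.

**Theorem 9.** *System (1) has an extension of finite order if and only if $\Delta=0$. In that case:*

*(a) An extension of type $(T_k,\kappa_k)_k$ exists if and only if, after sorting both lists, $(\ell_k,\nu_k)\preceq(T_k,\kappa_k)$ for all $k$.*

*(b) The least order of an extension is $\sum_k\max\{0,-\nu_k\}$.*

*In particular, (1) has a classic HCF without extension if and only if $\Delta=0$ and all $\nu_k\ge0$.*

*Proof.* By Theorem 5 and Lemma 7, finite order requires $\Delta=0$. Assume this, and take $U$ from Lemma 8.

*Lower bounds.* Let $\Pi_{\hat U}$ be an extension. By (10), $\hat U=U\Gamma$ with $\Gamma_{kj}\in\mathcal P^{\kappa_j-\nu_k}[0,T_j-\ell_k]$. Since $\det\Gamma\not\equiv0$, there is a permutation $\pi$ with $\Gamma_{k,\pi(k)}\not\equiv0$ for all $k$. This proves necessity in (a).

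If the order is finite, Lemma 7 forces $T_{\pi(k)}=\ell_k$, and hence $\kappa_{\pi(k)}\ge\max\{0,\nu_k\}$. The order is then at least

$$
\sum_k\max\{0,\nu_k\}-n=\sum_k\max\{0,-\nu_k\}.
$$

*Construction.* For any trajectory, put $\tilde y=U^{-1}y$. Then

$$
(\det D^-)\tilde y=e^{-\tau_\Sigma^+s}\operatorname{adj}(D^-U)\,v,\qquad(\det D^+)\tilde y=e^{-\tau_\Sigma^+s}\operatorname{adj}(D^+U)\,w. \tag{11}
$$

By (4), entry $(k,i)$ of the first operator on the right has order at most $n-\nu_k$ and shifts at most $\tau_i^--\ell_k$. Entry $(k,j)$ of the second has shifts at least $-\tau_j^+$. By (P4), $\tilde y_k\in H^{\nu_k}_{\rm loc}$. With the operators $g_k$ of Lemma 3, $U\operatorname{diag}(g_k)$ therefore defines an extension of any type allowed in (a).

For (b), take $T_k=\ell_k$, $\kappa_k=\max\{0,\nu_k\}$ and $g_k=s^{\kappa_k-\nu_k}$. Suppose that $x(0)=0$. Since $\xi(0)=0$, cutting $(\xi,v,w)$ at $t=0$ splits it into two solutions, a future part and a past part.

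In the future part, $v_i$ vanishes for $t<\tau_i^-$. By (11), $(\det D^-)\tilde y_k$ vanishes for $t<\ell_k$. So does $\tilde y_k$, because it vanishes in the far past. In the past part, $w_j$ vanishes for $t>-\tau_j^+$, and the second identity likewise gives $\tilde y_k=0$ for $t>0$.

Adding the two parts, we find $\tilde y_k=\hat y_k^{(\kappa_k-\nu_k)}=0$ on $(0,\ell_k)$. Hence $\dim\ker\Pi\le\sum(\kappa_k-\nu_k)$, which matches the lower bound. ∎

### E. Generic systems

Let $n\ge1$, $n^+=m$ and $\tau_1^\pm<\dots<\tau_m^\pm$. Pair the fastest incoming wave with the slowest outgoing one, and so on, as in [8]. This gives the round-trip times

$$
L_k=\tau_k^-+\tau_{m+1-k}^+,\qquad k=1,\dots,m.
$$

A *peak* is a run $L_j=\dots=L_{j'}$ with $1<j\le j'<m$ whose two neighbours $L_{j-1}$ and $L_{j'+1}$ are both strictly smaller.

Let $\chi_0=\det(sI-F)$. Let $\chi_k$ be $\chi_0$ times the minor of $W$ formed by its first $k$ columns and last $k$ rows. These are polynomials of degree at most $n$.

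**Theorem 10.** *In this setting, suppose that $\chi_0\chi_1\cdots\chi_m$ has $(m+1)n$ distinct roots. This holds for all $(F,B,C,Q_0)$ outside a proper algebraic set. Then $\Delta=0$, the $\ell_k$ are the sorted $L_k$, and the least order of an extension is $n$ times the number of peaks.*

*Proof. Normalisation.* Number the components of $w$ in reverse. Since all $\chi_k$ have degree $n$, the leading principal minors of $Q_0$ are nonzero, and $Q_0$ has an LU factorisation. As in [6], we absorb the upper factor into $v$ and the lower factor into $w$. This preserves (4), (6) and the roots of the $\chi_k$, so we may assume $Q_0=I$.

Let $B_i$ be the columns of $B$ and $C_i$ the rows of $C$. Then $\chi_k$ is the characteristic polynomial of $F_k=F-\sum_{i\le k}B_iC_i$. Successive pole placement shows that the hypothesis can be met. As it is the nonvanishing of leading coefficients and a discriminant, it is generic.

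*A first basis.* Define polynomial vectors $p_k$ through (2) by

$$
Np_k=\operatorname{adj}(sI-F_{k-1})B_k,\qquad
(D^-p_k)_i=\begin{cases}-C_iNp_k,&i<k,\\ \chi_{k-1},&i=k,\\ 0,&i>k.\end{cases}
$$

Then $(D^+p_k)_i=0$ for $i<k$, and $(D^+p_k)_k=\chi_k$. The vector $D^-p_k$ has degree $n$ and leading coefficient $e_k$, so $e_k\in S_{L_k}$. Since $\sum L_k=\tau_\Sigma$, the first two claims follow.

The matrix $U^0$ in (8), built from these $p_k$, has columns of types $(L_k,n)$. Moreover, $\det P$ is a constant times $\chi_1\cdots\chi_{m-1}$.

Let $s_0$ be a root of $\chi_k$ with $1\le k<m$. The vectors $p_k(s_0)$ and $p_{k+1}(s_0)$ are nonzero, because $\chi_{k\pm1}(s_0)\ne0$. For both, the associated values satisfy $v_i=-C_i\xi$ for $i\le k$ and $v_i=0$ for $i>k$. Both therefore come from an eigenvector of $F_k$ for the simple eigenvalue $s_0$, and they are proportional.

Since $s_0$ is a simple zero of $\det U^0$, we obtain the following rule. *A vector $U^0f$ is holomorphic at $s_0$ exactly when $f$ has at most a simple pole there, this pole occurs only in $f_k$ and $f_{k+1}$, and the two residues are in a fixed nonzero ratio.*

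*Counting.* Fix a value $L$ among the $L_k$. Consider the loops of type $(L,-1)$, modulo those in the meromorphic span of the columns of $U$ with $\ell_k<L$. By (10) and (P2), this quotient has dimension

$$
\sum_{\ell_k=L}\max\{0,-\nu_k\}. \tag{12}
$$

We now compute the same dimension using $U^0$. By (10), its columns with $L_k<L$ have the same span as those of $U$ with $\ell_k<L$. Write a loop of type $(L,-1)$ as $U^0f$. Its class in the quotient is then given by $(f_k)_{L_k=L}$.

Cramer's rule and Lemma 2 give $f_k\det P\in\mathcal P^{(m-2)n-1}[0,L-L_k]$. So $f_k=0$ if $L_k>L$. If $L_k=L$, then $f_k$ is rational and $O(s^{-n-1})$, and the rule gives

$$
f_k=\frac{r_k}{\chi_{k-1}\chi_k},\qquad\deg r_k<n.
$$

Such a function is determined by its $n$ residues at the roots of either factor of the denominator, and those residues can be chosen freely. Along a maximal run with value $L$, the rule therefore lets any one $r_k$ determine all others bijectively.

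No poles are allowed at the roots of $\chi_0$ or $\chi_m$, or at the roots shared with a neighbour whose $L_k$ is larger. A run that is not a peak thus contributes nothing.

On a peak, all $n$ parameters are free. Indeed, for $L_k<L$ take $f_k=g_k/\det P$ with $g_k\in\mathcal P^{-n-1}[0,L-L_k]$. By (P3), we can choose $g_k$ to produce the residues demanded by adjacent peaks and to vanish at all other roots of $\det P$. Then $U^0f$ is entire and is a loop of type $(L,-1)$.

Hence (12) is $n$ times the number of peaks of height $L$. Summing over $L$ and applying Theorem 9 completes the proof. ∎

### F. Input shifts in quasi controller forms

The lengths $\ell_k$ also limit what can be achieved if the total transport time is preserved, as it is in [1].

**Corollary 11.** *Let $n^+=m$ and let $Q_1$ be invertible. Let $U$ be a real matrix of operators with compactly supported kernels such that $y=U\hat y$, $\hat y\in\prod_k H^{\kappa_k}_{\rm loc}$, parametrises the trajectories of (1). Suppose that $\bar G\hat y=B^\star u$, where column $k$ of $\bar G$ lies in $\mathcal P^{\kappa_k}[0,T_k]$ and $0<T_1\le\dots\le T_m$. If $(B^\star)^{-1}$ is a matrix of measures supported in an interval of length $h$, then*

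$$
h\ge\max_k(\ell_k-T_k).
$$

*In particular, $h\ge\Delta/m$ if $\sum T_k=\tau_\Sigma$.*

*Proof.* After a common shift of $\hat y$, column $k$ of $GU=(B^\star)^{-1}\bar G$ lies in $\mathcal P^{\kappa_k}[0,T_k+h]$.

Let $\gamma$ be large. For $\operatorname{Re}s\ge\gamma$, the matrix $G$ equals $\operatorname{diag}(e^{\tau_i^-s})D^-$ up to a left factor close to $I$. For $\operatorname{Re}s\le-\gamma$, it equals $\operatorname{diag}(e^{-\tau_j^+s})D^+$ up to a left factor close to $-Q_1$. Together with $D^+=WD^-$, this gives the bounds in (4) for $U_k$ and the type $(T_k+h,\kappa_k)$ outside the strip $|\operatorname{Re}s|<\gamma$. The Phragmén–Lindelöf principle gives them inside.

So $\Pi_U$ is an extension with lengths $T_k+h$, and Theorem 5 applies. ∎

## V. Extension of the benchmark system

Consider again (3). If $a,b<l_m$, every $f\in\mathcal F_{a,b}$ has $f_m=(Wf)_m=0$. This forces $\mathbf 1^\top f=0$ and $Wf=-f$. Thus $S_{a,b}$ is spanned by the vectors $e_i-e_1$ with $l_i\le\min\{a,b\}$. If $\max\{a,b\}\ge l_m$, it is spanned by the $e_i$ with $l_i\le\min\{a,b\}$.

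Up to order, the minimal lengths are therefore

$$
l_1+l_m,\ 2l_2,\ \dots,\ 2l_m,\qquad\text{and}\qquad\Delta=l_m-l_1.
$$

Unless all strings are equally long, no finite-dimensional compensator yields a classic HCF. Equalising the incoming transport times would add $\sum_i(l_m-l_i)$, whereas the optimum does not grow with the number of strings.

An optimal extension is explicit. Take

$$
\hat y_1(t)=p(t-l_m),\qquad \hat y_k(t)=v_k(t-l_k)\quad(k\ge2),
$$

with types $(l_1+l_m,2)$ and $(2l_k,0)$. Solving (3) forwards and backwards, the plant state determines $p$ on $[t-l_1,t+l_1]$. The compensator is a single transport line that stores $\ddot p$ on $[t-l_m,t-l_1]$. The plant state and this record determine $\eta(t)$, by $v_k=2\dot p-w_k$, and are determined by it. No input is delayed and no integrator is added.

For the data $l_1=\pi$ and $l_2=10$ of [1], the minimal lengths are $10+\pi$ and $20$. By Corollary 11, any quasi controller form with lengths $2\pi$ and $20$ has $h\ge10-\pi$.

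The second obstruction appears with three inputs. Let $\tau^-=\tau^+=(1,\tau,3)$, so that $(L_1,L_2,L_3)=(4,2\tau,4)$. For $1<\tau\le2$, a generic system has a classic HCF. For $2<\tau<3$ it has none, the Kronecker index attached to $2\tau$ is $-n$, and exactly $n$ compensator states are needed.

## VI. Concluding remarks

For the class (1), we have determined all transport lengths of classic controller forms that retain every trajectory. We have also determined when a finite-dimensional extension suffices, and its least order. When $\Delta>0$ and some length is minimal, the least number of integrators is not determined here. Our extensions also need not be endogenous, since the compensator state may not be a function of the plant signals alone. Finally, in-domain couplings are excluded. They lead to non-rational counterparts of $W$, and the computation of the minimal lengths in that setting remains open.
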